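# Minimax Covariance Estimation for Averaged Stochastic Gradient Descent on Closed Riemannian Manifolds: A Cut-Locus Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the limiting covariance of averaged Riemannian stochastic gradient descent (RSGD) can be estimated when the data lie on a closed manifold and the loss is a smooth increasing function of the squared geodesic distance, as for the Fréchet mean. For densities of Hölder smoothness $s\ge1$, the minimax rate is $n^{-s/(2s+1)}$, $\sqrt{\log n/n}$, or $n^{-1/2}$, according as the cut locus of the minimizer has codimension one, two, or at least three. This holds for every smooth metric, with no hypothesis on the cut locus. A single online estimator attains all three rates without knowing which case holds, and the lower bounds apply to every function of the data. In codimension two we find the exact minimax constant. Our estimator attains it, whereas the plug-in estimator loses a factor $\sqrt{s+1}$. Root-$n$ covariance estimation is possible only if the first two homotopy groups of the manifold vanish, and on compact symmetric spaces these two groups determine the rate.

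## 1 Introduction

Let $\mathcal M$ be a closed Riemannian manifold, and let $\xi\in\mathcal M$ be a random observation with density $\rho$. We consider inference for the minimizer $x_\star$ of

$$
F(x):=\mathbb E[f(x,\xi)],\qquad f(x,y):=\phi\big(\tfrac12\operatorname{dist}(x,y)^2\big). \tag{1}
$$

The choice $\phi(t)=t$ gives the Fréchet mean, the standard location parameter for directions, rotations, subspaces and shapes. Concave choices of $\phi$ give robust versions of it.

Under regularity conditions, the averaged RSGD iterate $\tilde x_n$ satisfies (Tripuraneni et al., 2018)

$$
\sqrt n\,\operatorname{Log}_{x_\star}\tilde x_n\xrightarrow{\rm d}\mathcal N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-1}, \tag{2}
$$

where $A=\operatorname{Hess}F(x_\star)$ and $S$ is the covariance of $\operatorname{grad}f(x_\star,\xi)$. Standard errors and Wald regions require an estimate of $\Sigma$. Guan, Jiang and Na (2026) constructed an online batch-means estimator on manifolds. For step sizes of order $n^{-\alpha}$, they proved that it keeps the Euclidean rate $n^{-(1-\alpha)/4}$. They left open the construction of faster estimators and the determination of the minimax rate.

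In their analysis, the geometry contributes only higher-order terms. That analysis assumes that the stochastic gradient is Lipschitz in mean square. For problem (1), this is a substantial restriction. The loss $f(\cdot,y)$ is singular at $x$ whenever $y$ lies in the cut locus $\operatorname{Cut}(x)$, and every point of a closed manifold has a nonempty cut locus. A distribution with full support therefore keeps producing observations near a singularity, however close the iterates are to $x_\star$. This leads to the following question:

*What is the best possible rate for estimating $\Sigma$ on a given manifold, and which feature of the manifold decides it?*

We answer this question for problem (1) on every closed manifold of dimension $d\ge2$. Let $\dim_H$ denote Hausdorff dimension, and put

$$
q(x):=\min\{3,\ d-\dim_H\operatorname{Cut}(x)\},\qquad
r_n(q):=\begin{cases}n^{-s/(2s+1)},&q=1,\\ \sqrt{\log n/n},&q=2,\\ n^{-1/2},&q=3.\end{cases} \tag{3}
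$$

The minimax rate over densities of smoothness $s$ is $r_n(q(x_\star))$.

There are two main difficulties. (i) The cut locus of a smooth metric can be very irregular, so we cannot work in local models of it. We work along individual geodesics, and we use the constancy of the total volume to control how the cut locus moves with its base point. (ii) An online estimator is evaluated at $\tilde x_n$, and $q(\tilde x_n)$ may differ from $q(x_\star)$ for every $n$. We construct a correction that vanishes fast enough as $\tilde x_n\to x_\star$ whenever it is not needed at $x_\star$.

**Main contributions.** First, we construct one online estimator that attains $r_n(q(x_\star))$ uniformly over the model, and we prove matching local lower bounds (Theorems 3.1 and 3.2). The lower bounds hold even when $x_\star$ is known and all observations are stored. Second, we find the exact local minimax constant when $q=2$, and we show that the same estimator attains it (Theorem 3.3). This case includes the two-sphere and Kendall's planar shape spaces. Third, we identify a topological obstruction (Corollary 3.5). If $\pi_1(\mathcal M)\neq0$, the rate is $n^{-s/(2s+1)}$ for every metric. If $\pi_2(\mathcal M)\ne0$, no metric permits the rate $n^{-1/2}$.

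### 1.1 Related work

**Inference for stochastic approximation.** In Euclidean space, Chen et al. (2020) introduced plug-in and batch-means estimators, and Zhu et al. (2023) made the latter fully online. Wei et al. (2026) improved the Hessian-free rate to $n^{-(1-\alpha)/2}\sqrt{\log n}$. Ni and Huo (2026) obtained $n^{-(1-\alpha)/2}$ as the minimax rate when the loss is unknown and only the trajectory is observed; see also Belomestny et al. (2026). Those lower bounds come from restricted access to the data. Ours come from the manifold and hold with full access. Our upper bounds use the known form of the loss, and each is faster than $n^{-1/4}$.

On manifolds, the closest work is Guan et al. (2026), from which we take the idea of transporting running sums along the averaged iterates. Chang, Hu and Liu (2026) avoid covariance estimation by self-normalization, and Chang, Hu and Mostajeran (2026) construct confidence sequences.

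**Statistics on manifolds.** Bhattacharya and Patrangenaru (2005) developed central limit theory for Fréchet means. Mass near the cut locus can add a term to $A$. Hotz and Huckemann (2015) studied this term on the circle. Hotz, Le and Wood (2024) derived it on closed manifolds under two geometric hypotheses, and showed that it appears only in codimension one. Formula (5) below is their formula in polar coordinates. We reprove it because we need it at every point, with a uniform modulus of continuity. Hundrieser et al. (2020) showed on circles and tori that the bootstrap remains consistent in the presence of this term. We know of no earlier minimax rate for $\Sigma$ in this setting.

Our statistical tools are classical: higher-order kernels, two-point bounds (Tsybakov, 2009), and the local asymptotic minimax theorem. Logarithmic losses caused by unbounded weights also occur in econometrics (Khan and Tamer, 2010).

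**Geometry of the cut locus.** Itoh and Tanaka (1998, 2001) proved that the cut locus has integer Hausdorff dimension and that the cut time is Lipschitz. Castelpietra and Rifford (2010) proved semiconcavity of the conjugate time. Our auxiliary Lemma A.2 adapts the two-point device that Brendle (2015) used for the inscribed radius of a hypersurface.

### 1.2 Paper organization

Section 2 introduces the geometry, the model and the averaged iteration. Section 3 constructs the estimator and states the main results. Section 4 treats confidence regions and examples, and Section 5 concludes. The proofs are in Appendices A–E.

### 1.3 Notation

We write $\|\cdot\|$ for vector and operator norms, and $u^{\otimes2}=u\otimes u$ for the outer product. Self-adjoint operators carry the trace inner product, which defines their outer products as well. Integrals over $\mathcal M$ use the Riemannian volume.

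The norm $\|\cdot\|_{\mathcal C^s}$, taken in a fixed finite atlas, bounds the derivatives of order less than $s$ and the Hölder constant of exponent $s+1-\lceil s\rceil$ of the highest ones. Thus $\|\cdot\|_{\mathcal C^1}$ is the Lipschitz norm. The letter $C$ denotes positive constants that may change between occurrences. We write $\mathbb E_n$ for expectation given $\xi_1,\dots,\xi_n$.

## 2 Problem formulation and preliminaries

### 2.1 Riemannian geometry

Throughout, $\mathcal M$ is a compact, connected $C^\infty$ Riemannian manifold without boundary, of dimension $d\ge2$ and injectivity radius $\iota$. We fix a measurable choice of minimizing geodesic from $x$ to $y$. It defines the logarithm $\operatorname{Log}_xy$ and the parallel transport $\Gamma_x^y$.

**Polar coordinates.** Let $\mathbb S_x$ be the unit sphere of $T_x\mathcal M$. For $u\in\mathbb S_x$, the cut time $c=c(x,u)\ge\iota$ is the last time at which $t\mapsto\operatorname{Exp}_x(tu)$ is minimizing. It is continuous in $(x,u)$. The points $y^c(u):=\operatorname{Exp}_x(cu)$ form $\operatorname{Cut}(x)$, a closed set of volume zero.

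We write $y\notin\operatorname{Cut}(x)$ as

$$
y=\operatorname{Exp}_x(tu),\qquad 0\le t<c,\qquad \tau:=c-t.
$$

The volume element is $J(x,u,t)\,dt\,du$. For such $y$, put

$$
g(x,y):=\operatorname{grad}_xf(x,y),\qquad H(x,y):=\operatorname{Hess}_xf(x,y),\qquad G:=JH.
$$

Both $J$ and $G$ extend smoothly to all $(x,u,t)$ by Lemma A.1. When $(x,u)$ is fixed, we write $J(t)$ and $G(t)$.

**Cleave points.** A cut point $y$ is a *cleave point* if exactly two minimizing geodesics join $x$ to $y$, and $y$ is conjugate to $x$ along neither. Near such a pair $(x,y)$, the distance is the minimum of two smooth functions, and $\operatorname{Cut}(x)$ is a smooth hypersurface. We use the following known result (Itoh and Tanaka, 1998; Angulo Ardoy and Guijarro, 2011; see also Hotz et al., 2024, Section 2.3).

> **Structure theorem.** The cut points of $x$ that are not cleave points form a closed set $N_x$ with $\dim_HN_x\le d-2$.

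If $y^c(u)$ is a cleave point, let $u,u'$ be the initial unit velocities of the two geodesics, and let $\nu,\nu'$ be their final unit velocities. Define

$$
W(x,u):=c\,\phi'(c^2/2)\,\frac{(u-u')^{\otimes2}}{\|\nu-\nu'\|^2}. \tag{4}
$$

Otherwise put $W(x,u):=0$. The backward geodesic flow is Lipschitz, so $\|W\|\le C$.

**Illustration on the sphere and the torus.** Take $\phi(t)=t$. On the unit sphere,

$$
c=\pi,\qquad J=\sin^{d-1}t,\qquad H=u^{\otimes2}+t\cot t\,(I-u^{\otimes2}),\qquad W=0.
$$

Thus $H$ is square integrable exactly when $d\ge3$. On the flat torus $(\mathbb R/2\pi\mathbb Z)^d$, suppose that $u$ has a unique coordinate $u_i$ of largest modulus. Then $c=\pi/|u_i|$, $J=t^{d-1}$, $H=I$ and $W=c\,e_i^{\otimes2}$.

### 2.2 Averaged RSGD and asymptotic normality

The following two assumptions hold throughout.

**Assumption 2.1 (Loss).** The function $\phi$ is $C^\infty$ on $[0,\infty)$, and $\phi'>0$.

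**Assumption 2.2 (Distribution).** The observations $\xi_1,\xi_2,\dots$ are independent with density $\rho\in\mathcal P=\mathcal P(s,L,\mu)$, where $s\ge1$ and $L,\mu>0$. This class consists of the densities with $\|\rho\|_{\mathcal C^s}\le L$ for which some $x_\star=x_\star(\rho)$ satisfies

$$
F(x)-F(x_\star)\ge\tfrac\mu2\operatorname{dist}(x,x_\star)^2\qquad\text{for all }x\in\mathcal M.
$$

For any Lipschitz function $\rho$, not necessarily a density, write $F_\rho(x)=\int f(x,\cdot)\rho$ and $S_\rho(x)=\int g(x,\cdot)^{\otimes2}\rho$.

**Proposition 2.3 (Population Hessian).** *For Lipschitz $\rho$, the function $F_\rho$ is twice continuously differentiable, with Hessian*

$$
A_\rho(x)=\int_{\mathcal M}H(x,y)\rho(y)\,dy-\int_{\mathbb S_x}J(c)\,W(x,u)\,\rho(y^c(u))\,du. \tag{5}
$$

*Moreover, $\|A_\rho(x)\|\le C\|\rho\|_\infty$, and the tensor fields $A_\rho$ and $S_\rho$ are Lipschitz with constant $C\|\rho\|_{\mathcal C^1}$.*

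For $\rho\in\mathcal P$, put $A=A_\rho(x_\star)$, $S=S_\rho(x_\star)$ and $\Sigma=\Sigma(\rho)=A^{-1}SA^{-1}$. Then $A\succeq\mu I$, and $S\succ0$ because $\xi$ has a density.

RSGD can be trapped at a nonglobal minimum of $F$, so we add a safeguard. By Proposition 2.3, there is $r_0>0$, common to all $\rho\in\mathcal P$, such that the ball $B(x_\star,5r_0)$ is strongly convex, $\operatorname{dist}(x_\star,\cdot)$ is convex on it, and $A_\rho\succeq\frac\mu2I$ on it. Fix a finite net of $\mathcal M$ with mesh at most $\mu r_0^2/(4\sup\|g\|)$. Let $z_n$ minimize $\sum_{k\le n}f(z,\xi_k)$ over the net. Put $\Pi_n(x)=x$ if $\operatorname{dist}(x,z_n)\le2r_0$, and $\Pi_n(x)=z_n$ otherwise.

Take $\gamma_n=\gamma n^{-\alpha}$ with $\gamma>0$ and $\alpha\in(1/2,1)$. From any $x_0=\tilde x_0$, define

$$
x_n=\Pi_n\operatorname{Exp}_{x_{n-1}}\!\big(-\gamma_ng(x_{n-1},\xi_n)\big),\qquad
\tilde x_n=\Pi_n\operatorname{Exp}_{\tilde x_{n-1}}\!\big(n^{-1}\operatorname{Log}_{\tilde x_{n-1}}x_n\big). \tag{6}
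$$

**Theorem 2.4 (Asymptotic normality).** *The limit (2) holds for every $\rho\in\mathcal P$. For every $p\ge1$,*

$$
\sup_{\rho\in\mathcal P}\mathbb E\operatorname{dist}(\tilde x_n,x_\star)^p\le C_pn^{-p/2}.
$$

## 3 Online covariance estimation on closed manifolds

### 3.1 A cut-locus-corrected covariance estimator

Since $g$ is bounded, $S$ is easy to estimate. The difficulty lies in the two terms of (5). The first has an integrand that may be unbounded. The second involves the density on a set that contains no observations. We treat both by extrapolating the density along geodesics toward the cut locus.

Fix a bounded kernel $K$ supported on $[1,2]$, with $\int K=1$ and $\int r^iK(r)\,dr=0$ for all integers $1\le i<s$. Write $K_h(r)=K(r/h)/h$ and $b_0=\min\{\iota/6,1/2\}$. For $0<h\le b\le b_0$ and $y=\operatorname{Exp}_x(tu)$ with $t<c$, define

$$
\widehat H_{b,h}(x,y):=H(x,y)\mathbf 1\{\tau>b\}
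+\frac1{J(t)}\int_{c-b}^{c}G(r)K_b(r-t)\,dr
-\frac{J(c)}{J(t)}\,W(x,u)\,K_h(\tau). \tag{7}
$$

The first term is the sample Hessian outside a layer of width $b$. The second recovers the contribution of that layer from observations just outside it. The third estimates the cut-locus term of (5). We use the bandwidths

$$
b_n=b_0n^{-1/(2s+2)},\qquad h_n=b_0n^{-1/(2s+1)}.
$$

### 3.2 Online implementation

**Algorithm 1.** Initialize $\tilde A_0=\tilde S_0=0$. For $n=1,2,\dots$, receive $\xi_n$ and perform the following steps.

1. Compute $\widehat H_n=\widehat H_{b_n,h_n}(\tilde x_{n-1},\xi_n)$ and $\hat g_n=g(\tilde x_{n-1},\xi_n)$.
2. Update $z_n$, $x_n$ and $\tilde x_n$ as in (6). Put $\Gamma_n=\Gamma_{\tilde x_{n-1}}^{\tilde x_n}$.
3. Update and transport the running means:
$$
n\tilde A_n=\Gamma_n\{(n-1)\tilde A_{n-1}+\widehat H_n\}\Gamma_n^{-1},\qquad
n\tilde S_n=\Gamma_n\{(n-1)\tilde S_{n-1}+\hat g_n^{\otimes2}\}\Gamma_n^{-1}. \tag{8}
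$$
4. Output $\tilde x_n$ and $\tilde\Sigma_n=[\tilde A_n]^{-1}\tilde S_n[\tilde A_n]^{-1}$, where $[\,\cdot\,]$ raises all eigenvalues below $\mu/2$ to $\mu/2$.

The algorithm stores two points, two operators and one number for each point of the fixed net. It needs no terminal sample size. It uses $(s,L,\mu)$ and the quantities $c,J,G,W$, which are determined by the metric and the loss. It does not use $q(x_\star)$.

### 3.3 Convergence rates

For an operator $Y$ on $T_x\mathcal M$, let $Y^\sharp=(\Gamma_{x_\star}^x)^{-1}Y\Gamma_{x_\star}^x$. An *estimator* is any measurable function of $\xi_1,\dots,\xi_n$ that returns a point and a self-adjoint operator $\widehat\Sigma$ on the tangent space at that point. Its risk is

$$
\operatorname{Risk}_\rho(\widehat\Sigma):=\mathbb E_\rho\|\widehat\Sigma^\sharp-\Sigma(\rho)\|.
$$

**Theorem 3.1 (Upper bound).** *There is $C<\infty$ such that, for all $n\ge2$ and all $\rho\in\mathcal P$,*

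$$
\operatorname{Risk}_\rho(\tilde\Sigma_n)\le C\,r_n\big(q(x_\star(\rho))\big).
$$

Call $\rho_0$ *interior* if it is strictly positive and belongs to $\mathcal P(s,L',\mu')$ for some $L'<L$ and $\mu'>\mu$. Each point of $\mathcal M$ is the minimizer for some interior density, provided $L$ is large and $\mu$ is small (Appendix D). Define

$$
\mathcal P_n(\rho_0):=\{\rho\in\mathcal P:\ x_\star(\rho)=x_\star(\rho_0),\ \|\rho-\rho_0\|_\infty\le n^{-1/4}\},
$$

$$
\mathfrak R_n(\rho_0):=\inf_{\widehat\Sigma}\ \sup_{\rho\in\mathcal P_n(\rho_0)}\operatorname{Risk}_\rho(\widehat\Sigma).
$$

**Theorem 3.2 (Minimax trichotomy).** *For every interior density $\rho_0$, with minimizer $x_\star$,*

$$
\mathfrak R_n(\rho_0)\asymp r_n(q(x_\star))\qquad\text{as }n\to\infty.
$$

Now suppose that $q(x_\star)=2$. At $x=x_\star$, put $m(u)=-\partial_tJ(c)$ and $U=\{u:m(u)>0\}$. For $u\in U$, put $R(u)=G(c)/m(u)$. Define two linear maps on the self-adjoint operators of $T_{x_\star}\mathcal M$:

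$$
\Omega:=\int_UR(u)\otimes R(u)\,m(u)\,\rho_0(y^c(u))\,du,\qquad
\mathcal LX:=A^{-1}X\Sigma+\Sigma XA^{-1}. \tag{9}
$$

Here $A$ and $\Sigma$ are those of $\rho_0$. Let $Z\sim\mathcal N(0,\Omega)$ be a Gaussian self-adjoint operator.

**Theorem 3.3 (Exact constant in codimension two).** *If $\rho_0$ is interior and $q(x_\star)=2$, then $0<\mathbb E\|\mathcal LZ\|<\infty$ and*

$$
\lim_{n\to\infty}\sqrt{\frac n{\log n}}\,\mathfrak R_n(\rho_0)
=\lim_{n\to\infty}\sqrt{\frac n{\log n}}\sup_{\rho\in\mathcal P_n(\rho_0)}\operatorname{Risk}_\rho(\tilde\Sigma_n)
=\frac{\mathbb E\|\mathcal LZ\|}{\sqrt{2s+2}}.
$$

For comparison, let $\tilde\Sigma_n^{\rm plug}$ be the output of Algorithm 1 when $\widehat H_n$ is replaced by the sample Hessian $H(\tilde x_{n-1},\xi_n)$.

**Proposition 3.4 (Plug-in estimator).** *Let $\rho_0$ be interior.*

1. *If $q(x_\star)=1$, then $\tilde\Sigma_n^{\rm plug}$ is inconsistent.*
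2. *If $q(x_\star)=2$, then $\sqrt{n/\log n}\,\operatorname{Risk}_{\rho_0}(\tilde\Sigma_n^{\rm plug})\to\mathbb E\|\mathcal LZ\|/\sqrt2$. This is $\sqrt{s+1}$ times the minimax constant.*
3. *If $q(x_\star)=3$, then $\operatorname{Risk}_{\rho_0}(\tilde\Sigma_n^{\rm plug})\le Cn^{-1/2}$.*

**Corollary 3.5 (Topological obstruction).** *Let $\rho_0$ be interior. For every metric on $\mathcal M$:*

1. *If $\pi_1(\mathcal M)\ne0$, then $\mathfrak R_n(\rho_0)\asymp n^{-s/(2s+1)}$.*
2. *If $\pi_2(\mathcal M)\ne0$, then $\mathfrak R_n(\rho_0)\gtrsim\sqrt{\log n/n}$.*

*On a simply connected compact symmetric space, the rate is $\sqrt{\log n/n}$ if $\pi_2(\mathcal M)\ne0$, and it is $n^{-1/2}$ otherwise.*

For the Fréchet mean with $\gamma<1$, each RSGD step, recorded before $\Pi_n$ is applied, determines the observation $\xi_n$. The same rates are therefore minimax among procedures that see only the RSGD steps.

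### 3.4 Proof strategy

Let $\kappa(x)$ be the smallest dimension of the kernel of $D\operatorname{Exp}_x$ at a cut vector $cu$. Lemma A.3 shows that $q=\min\{3,1+\kappa\}$. Near the end of a geodesic from $x_\star$, we have $\|H\|\lesssim\tau^{-1}$ and $J\lesssim\tau^\kappa$. This suggests three cases.

- If $\kappa=0$, then (5) contains an integral of $\rho$ over a hypersurface. Estimating it is as hard as estimating a univariate density at a point.
- If $\kappa=1$, that term vanishes, but the second moment of $H$ diverges like $\int d\tau/\tau$. Smoothness lets us cut this integral at $b_n$, whereas the plug-in estimator in effect cuts it at $n^{-1/2}$.
- If $\kappa\ge2$, the second moment is finite.

Appendices A and B show that using $\tilde x_n$ in place of $x_\star$ adds a bias of order only $n^{-1/2}$, and that the transport error is smaller still. Appendix C bounds the bias and variance of (7). Appendix D constructs least favorable perturbations that leave $x_\star$ fixed.

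## 4 Online statistical inference on manifolds

### 4.1 Confidence intervals and regions

The Wald constructions of Guan et al. (2026) remain valid with the corrected estimator. Let $z_{1-\varepsilon/2}$ and $\chi^2_{d,1-\varepsilon}$ denote normal and chi-squared quantiles.

**Proposition 4.1.** *Let $\rho\in\mathcal P$ and $\varepsilon\in(0,1)$. The region*

$$
\operatorname{Exp}_{\tilde x_n}\{v:\ n\langle v,\tilde\Sigma_n^{-1}v\rangle\le\chi^2_{d,1-\varepsilon}\}
$$

*contains $x_\star$ with probability tending to $1-\varepsilon$. If $\ell:\mathcal M\to\mathbb R$ is smooth and $\operatorname{grad}\ell(x_\star)\ne0$, the interval*

$$
\ell(\tilde x_n)\pm z_{1-\varepsilon/2}\,n^{-1/2}\langle\operatorname{grad}\ell(\tilde x_n),\tilde\Sigma_n\operatorname{grad}\ell(\tilde x_n)\rangle^{1/2}
$$

*has the same limiting coverage for $\ell(x_\star)$.*

### 4.2 Standard sample spaces

Corollary 3.5 gives the following rates for the standard metrics.

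| Sample space | Minimax rate | Plug-in estimator |
|---|---|---|
| Tori, real projective spaces, real Grassmannians, $SO(p)$ | $n^{-s/(2s+1)}$ | inconsistent |
| $\mathbb S^2$, planar shape spaces $\mathbb{CP}^k$, complex Grassmannians | $\sqrt{\log n/n}$ | loses a factor $\sqrt{s+1}$ |
| $\mathbb S^d$ with $d\ge3$, $SU(p)$ | $n^{-1/2}$ | rate optimal |

For the Fréchet mean on $\mathbb S^2$, the constant in Theorem 3.3 is determined by

$$
\Omega=\pi^2\rho_0(-x_\star)\int_{\mathbb S^1}(I-u^{\otimes2})\otimes(I-u^{\otimes2})\,du.
$$

Without symmetry, the rate can depend on the location of the minimizer. On a triaxial ellipsoid, the cut locus of an umbilic is a point, and that of any other point is an arc (Itoh and Kiyohara, 2004). The rate is thus $\sqrt{\log n/n}$ at the four umbilics and $n^{-s/(2s+1)}$ elsewhere. Algorithm 1 attains both.

## 5 Conclusion and future directions

For losses based on geodesic distance, the minimax rate of covariance estimation on a closed manifold takes one of three forms. The codimension of the cut locus selects the form, and working online costs nothing in the rate.

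Our results do not address an unknown loss observed only through its gradients. Our estimator also needs the smoothness $s$ and the geometric quantities in (7). It would be useful to adapt to $s$, and to attain the same rates using only evaluations of the logarithm map. The finite-sample behavior of the estimator remains to be studied numerically.

## References

- Angulo Ardoy, P. and Guijarro, L. (2011). Cut and singular loci up to codimension 3. *Ann. Inst. Fourier* 61.
- Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
- Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* 33.
- Bott, R. and Samelson, H. (1958). Applications of the theory of Morse to symmetric spaces. *Amer. J. Math.* 80.
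- Brendle, S. (2015). A sharp bound for the inscribed radius under mean curvature flow. *Invent. Math.* 202.
- Castelpietra, M. and Rifford, L. (2010). Regularity properties of the distance functions to conjugate and cut loci for viscosity solutions of Hamilton–Jacobi equations and applications in Riemannian geometry. *ESAIM Control Optim. Calc. Var.* 16.
- Chang, X., Hu, Q. and Liu, Y. (2026). Self-normalized inference from Riemannian stochastic gradient paths. arXiv:2611.01035.
- Chang, X., Hu, Q. and Mostajeran, C. (2026). Sequential inference for Riemannian optimization via stochastic gradient descent. arXiv:2612.32956.
- Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48.
- Crittenden, R. (1962). Minimum and conjugate points in symmetric spaces. *Canad. J. Math.* 14.
- Federer, H. (1969). *Geometric Measure Theory*. Springer.
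- Guan, J., Jiang, L. and Na, S. (2026). Online covariance estimation for averaged stochastic gradient descent on Riemannian manifolds. arXiv:2610.33419.
- Hotz, T. and Huckemann, S. (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.* 67.
- Hotz, T., Le, H. and Wood, A. T. A. (2024). Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds. *Probab. Theory Related Fields* 189.
- Hundrieser, S., Eltzner, B. and Huckemann, S. (2020). Finite sample smeariness of Fréchet means and application to climate. arXiv:2005.02321.
- Itoh, J. and Kiyohara, K. (2004). The cut loci and the conjugate loci on ellipsoids. *Manuscripta Math.* 114.
- Itoh, J. and Tanaka, M. (1998). The dimension of a cut locus on a smooth Riemannian manifold. *Tôhoku Math. J.* 50.
- Itoh, J. and Tanaka, M. (2001). The Lipschitz continuity of the distance function to the cut locus. *Trans. Amer. Math. Soc.* 353.
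- Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.
- Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814.
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Tripuraneni, N., Flammarion, N., Bach, F. and Jordan, M. I. (2018). Averaging stochastic gradient descent on Riemannian manifolds. *COLT*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Warner, F. W. (1965). The conjugate locus of a Riemannian manifold. *Amer. J. Math.* 87.
- Wei, Z., Zhu, W., Lyu, J. and Wu, W. B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.
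- Zhu, W., Chen, X. and Wu, W. B. (2023). Online covariance matrix estimation in stochastic gradient descent. *J. Amer. Statist. Assoc.* 118.

# Supplemental Materials

## A Manifold lemmas

Let $\lambda_1\le\dots\le\lambda_d$ be the singular values of $D\operatorname{Exp}_x(tu)$. For $0\le t\le\operatorname{diam}\mathcal M$, they are bounded and Lipschitz in $(x,u,t)$. For $t\le c$, we have $J=t^{d-1}\lambda_1\cdots\lambda_d$. Put $w(v)=\phi'(\|v\|^2/2)v$, so that $g(x,y)=-w(\operatorname{Log}_xy)$.

**Lemma A.1.** *The functions $J$ and $G$ extend smoothly to all $(x,u,t)$. For $t<c$,*

$$
\lambda_1\ge\frac{\tau}{C},\qquad \frac1{C\lambda_1}\le1+\|H\|\le\frac C{\lambda_1},\qquad \|G\|\le C\lambda_2\cdots\lambda_d. \tag{A.1}
$$

*For $\iota/2\le t<r\le c$,*

$$
J(r)\le CJ(t),\qquad \|G(r)\|\le CJ(t)/\lambda_1(t). \tag{A.2}
$$

*Proof.* For $t\le\iota/2$, the bound on $\lambda_1$ follows from compactness. Let $t>\iota/2$, $r=\min\{\tau,\iota/2\}$, and $y_\pm=\operatorname{Exp}_x((t\pm r)u)$. The triangle inequality gives

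$$
t+r-\operatorname{dist}(\cdot,y_+)\le\operatorname{dist}(x,\cdot)\le t-r+\operatorname{dist}(\cdot,y_-),
$$

with equality at $y=\operatorname{Exp}_x(tu)$. Hence the Hessian of $\operatorname{dist}(x,\cdot)$ at $y$ has norm at most $C/r\le C/\tau$.

Let $Y$ be the Jacobi field with $Y(0)=0$ and $Y'(0)=a\perp u$. That Hessian maps $Y(t)$ to $Y'(t)$. Gronwall's inequality gives

$$
\|a\|\le C(\|Y(t)\|+\|Y'(t)\|)\le C\|Y(t)\|/\tau.
$$

Since $Y(t)=tD\operatorname{Exp}_x(tu)a$, and the radial singular value is one, the bound on $\lambda_1$ follows.

Let $D_1$ and $D_2$ be the horizontal and vertical differentials of $(x,v)\mapsto\operatorname{Exp}_xv$. Differentiating $\operatorname{Exp}_x\operatorname{Log}_xy=y$ shows that the Hessian of $\frac12\operatorname{dist}(\cdot,y)^2$ is $H_0=D_2^{-1}D_1$. Therefore

$$
H=Dw(v)H_0=\phi'H_0+\phi''v^{\otimes2}.
$$

This gives the upper bounds on $H$ and $G$. Extend $J$ by the signed determinant of $D_2$. Cramer's rule then shows that $G$ extends smoothly.

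The geodesic flow is a diffeomorphism, so $(D_1,D_2)$ has a uniformly bounded right inverse $(R_1,R_2)$. Thus $D_2^{-1}=H_0R_1+R_2$. Since $\phi'>0$, this gives the lower bound on $1+\|H\|$.

Finally, $\lambda_i(r)\le\lambda_i(t)+C\tau\le C\lambda_i(t)$ for every $i$, which proves (A.2). ∎

**Lemma A.2.** *In local coordinates on the unit tangent bundle, $c$ is locally the sum of a concave function and a smooth function. In particular, $c$ is Lipschitz.*

*Proof.* Work with $p=(x,u)$ near a fixed $p_0$, and with $t$ near $c_0=c(p_0)$. Identify the unit sphere of $u^\perp$ with $\mathbb S^{d-2}$, smoothly in $p$. Put $\epsilon=\iota/3$. For $\theta=(r,\omega)$ in the compact set $\Theta=[0,\pi]\times\mathbb S^{d-2}$, define

$$
y=\operatorname{Exp}_x(tu),\qquad z=\operatorname{Exp}_x\big(\epsilon(u\cos r+\omega\sin r)\big),\qquad
\Phi(p,\theta,t)=\epsilon+\operatorname{dist}(z,y)-t.
$$

Then $\min_\theta\Phi=\operatorname{dist}(x,y)-t$. This minimum is zero for $t\le c(p)$ and negative for $t>c(p)$.

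Suppose that $\Phi(p_0,\theta,c_0)=0$. Then $z$ is an interior point of a minimizing geodesic from $x$ to $y$. Hence $\Phi$ is smooth nearby, and

$$
\partial_t\Phi=-\tfrac12\|\mathbf n-\partial_ty\|^2,\qquad \mathbf n:=-\operatorname{Log}_yz/\|\operatorname{Log}_yz\|. \tag{A.3}
$$

This applies in particular at $r=0$. There $\Phi=0$ for all nearby $(p,t)$, and $\partial_r\Phi=0$ by the Gauss lemma. Thus $\Psi:=\Phi/r^2$ extends smoothly to $r=0$.

We claim that $\partial_t\Psi<0$ at every zero of $\Psi(p_0,\cdot,c_0)$. If $r>0$, then $\mathbf n$ and $\partial_ty$ are the final velocities of distinct geodesics of equal length, and (A.3) applies. If $r=0$, then $\partial_t\Psi=-\frac12\|\partial_r\mathbf n\|^2$. The vector $\partial_r\operatorname{Log}_yz$ is nonzero because $\operatorname{Log}_y$ is a local diffeomorphism at $z$. It is orthogonal to $\operatorname{Log}_yz$ because $\partial_r\Phi=0$. Hence $\partial_r\mathbf n\ne0$, which proves the claim.

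By compactness and the implicit function theorem, there are a compact neighborhood $\Theta'$ of these zeros and an interval around $c_0$ with the following property. For $p$ near $p_0$ and $\theta\in\Theta'$, the function $\Psi(p,\theta,\cdot)$ is strictly decreasing on the interval and has a unique zero $T_\theta(p)$ there. The functions $T_\theta$ are uniformly bounded in $C^2$.

Outside $\Theta'$, we have $\Psi>0$ for $(p,t)$ close to $(p_0,c_0)$. Continuity of $c$ and the sign of $\min_\theta\Phi$ now give $c=\inf_{\theta\in\Theta'}T_\theta$ near $p_0$. An infimum of functions that are uniformly bounded in $C^2$ has the stated form. ∎

**Lemma A.3.** *Let $\kappa(x)=\min_u\dim\ker D\operatorname{Exp}_x(c(x,u)u)$. Then $q(x)=\min\{3,1+\kappa(x)\}$.*

*If $\kappa(x)=1$, the set $U=\{u:-\partial_tJ(c)>0\}$ is the set of directions whose kernel has dimension one. It is open and nonempty, and $c(x,\cdot)$ is smooth on it. For $u\in U$, the kernel is tangent to the hypersurface $\{c(x,u)u:u\in U\}$.*

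*Proof.* Let $U_*$ be the set of directions that attain $\kappa$. It is open, by upper semicontinuity of the kernel dimension. A standard fact about Jacobi fields is that $t\mapsto J(t)$ has a zero of order exactly $k$ at a conjugate point of multiplicity $k$. If $\kappa\ge1$, the implicit function theorem applied to $\partial_t^{\kappa-1}J$ therefore shows that $c(x,\cdot)$ is smooth on $U_*$.

If $\kappa=0$, the Lipschitz map $y^c$ is bi-Lipschitz near any point of $U_*$. Hence $\dim_H\operatorname{Cut}(x)=d-1$.

If $\kappa=1$, then $U_*=U$. There are no cleave points, so $\dim_H\operatorname{Cut}(x)\le d-2$ by the structure theorem. Thus $Dy^c$ has rank at most $d-2$ on $U$. The one-dimensional kernel is therefore tangent to the hypersurface, and the rank is exactly $d-2$. Hence $\dim_H\operatorname{Cut}(x)=d-2$.

Let $\kappa\ge2$. A $C^\infty$ map sends the set where its rank is at most $k$ to a set of dimension at most $k$ (Federer, 1969, Theorem 3.4.3). Cut vectors with a kernel of dimension at least three therefore contribute dimension at most $d-3$.

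It remains to treat $U_*$ when $\kappa=2$. Near a cut vector with $u\in U_*$, each ray contains only one conjugate vector, since $J$ has a double zero at $c$ and $\partial_t^2J\ne0$. At such a regular conjugate vector of multiplicity at least two, the kernel is tangent to the conjugate locus (Warner, 1965). Thus $y^c$ has rank $d-3$ on $U_*$, and $\dim_H\operatorname{Cut}(x)\le d-3$. ∎

**Proof of Proposition 2.3.** It suffices to treat smooth $\rho$. Indeed, a Lipschitz function is a uniform limit of smooth functions with comparable Lipschitz norms, and the bound $\|A_\rho\|\le C\|\rho\|_\infty$ lets us pass to the limit. Dominated convergence gives $\operatorname{grad}F_\rho(x)=\int g(x,\cdot)\rho$.

*Step 1: differentiation along a line.* Take a relatively compact convex chart and a smooth orthonormal frame, which identifies the tangent spaces with $\mathbb R^d$. Let $x_\sigma$ be a unit-speed line in the chart. Write

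$$
E_\sigma=\operatorname{Exp}_{x_\sigma},\qquad c_\sigma=c(x_\sigma,\cdot),\qquad \mathcal D_\sigma=\{tu:0\le t<c_\sigma(u)\}.
$$

By Lemma A.2, $\mathcal D_\sigma$ is a Lipschitz domain. The right derivative $\dot c_\sigma$ exists and is bounded, and $\dot c_\sigma-C\sigma$ is nonincreasing in $\sigma$.

Let $j_\sigma$ be the signed Jacobian of $E_\sigma$, and put $V_\sigma=\operatorname{adj}(DE_\sigma)\,\partial_\sigma E_\sigma$. Both are smooth. The pullback of the top-degree form $\rho\,d\mathrm{vol}$ under $(\sigma,v)\mapsto E_\sigma(v)$ is closed, which means that

$$
\partial_\sigma\big(\rho(E_\sigma)j_\sigma\big)=\operatorname{div}_v\big(\rho(E_\sigma)V_\sigma\big).
$$

For a smooth $\beta:\mathbb R^d\to\mathbb R$, let $\Lambda(x)=\int\beta(\operatorname{Log}_xy)\rho(y)\,dy$. Then $\Lambda(x_\sigma)=\int_{\mathcal D_\sigma}\beta\,\rho(E_\sigma)j_\sigma\,dv$. By the divergence theorem, its right derivative in $\sigma$ is

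$$
-\int_{\mathcal D_\sigma}\rho(E_\sigma)\langle\nabla\beta,V_\sigma\rangle\,dv
+\int_{\mathbb S^{d-1}}\beta\,\rho(E_\sigma)\Big\{c_\sigma^{d-2}\langle V_\sigma,c_\sigma u-\nabla c_\sigma\rangle+J_\sigma^c\,\dot c_\sigma\Big\}du. \tag{A.4}
$$

The second integrand is evaluated at $v=c_\sigma(u)u$, and $J_\sigma^c(u)=J(x_\sigma,u,c_\sigma(u))\ge0$. The expression (A.4) is bounded by $C\|\rho\|_\infty$.

*Step 2: Lipschitz continuity.* We show that (A.4) is Lipschitz in $\sigma$, with constant $C\|\rho\|_{\mathcal C^1}$. This is immediate except for the terms that contain $\nabla c_\sigma$ or $\dot c_\sigma$. Let $\sigma'=\sigma+\epsilon$ with $\epsilon>0$.

The first of these terms has the form $\int\langle Y_\sigma,\nabla c_\sigma\rangle du$, where the tangent field $Y_\sigma(u)$ is jointly Lipschitz with norm at most $C\|\rho\|_{\mathcal C^1}$. Changing $Y_\sigma$ to $Y_{\sigma'}$ costs at most $C\epsilon\|\rho\|_{\mathcal C^1}$. The remaining difference is

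$$
\int\langle Y_\sigma,\nabla(c_\sigma-c_{\sigma'})\rangle\,du=-\int(\operatorname{div}Y_\sigma)(c_\sigma-c_{\sigma'})\,du,
$$

which obeys the same bound.

For the second term, differentiate the identity $\operatorname{vol}(\mathcal M)=\int\!\int_0^{c_\sigma}J\,dt\,du$. This gives

$$
\int J_\sigma^c\,\dot c_\sigma\,du=-\int\!\!\int_0^{c_\sigma}\partial_\sigma J\,dt\,du.
$$

The right side and $J_\sigma^c$ are Lipschitz in $\sigma$. Hence $|\int J_\sigma^c(\dot c_\sigma-\dot c_{\sigma'})du|\le C\epsilon$. Since $\dot c_\sigma-\dot c_{\sigma'}\ge-C\epsilon$ and $J^c_\sigma\ge0$, it follows that

$$
\int J_\sigma^c\,|\dot c_\sigma-\dot c_{\sigma'}|\,du\le C\epsilon.
$$

This bounds the increment of the second term.

Thus $\Lambda$ is $C^{1,1}$ on every line, with a uniform constant. It is therefore both semiconcave and semiconvex, and hence $C^{1,1}$ in the chart. Taking $\beta=-w_i$ and $\beta=w_iw_k$ proves all assertions except (5).

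*Step 3: identification of the Hessian.* Use normal coordinates at $x$ and a radially parallel frame. Take $x_\sigma=\operatorname{Exp}_x(\sigma e)$ and $\beta=-w$. At $\sigma=0$, the first term of (A.4) is $\int H(x,\cdot)e\,\rho$, by the formula for $H$ in Lemma A.1. The second is the integral of $\rho$ against a vector measure on $\operatorname{Cut}(x)$.

This measure vanishes on $N_x$. By the structure theorem and the area formula, $Dy^c$ has rank less than $d-1$ at almost every $u$ with $y^c(u)\in N_x$. At such a point, $J_0^c=0$. If $T_1,\dots,T_{d-1}$ span the tangent plane of $\partial\mathcal D_0$ there, then

$$
\det(V_0,T_1,\dots,T_{d-1})=\det(\partial_\sigma E_0,DE_0T_1,\dots,DE_0T_{d-1})=0.
$$

So $V_0$ is orthogonal to the normal vector $c_0u-\nabla c_0$. Both terms in the braces of (A.4) vanish.

It remains to identify the measure near a cleave point. There $f=\min\{f_1,f_2\}$ with $f_1,f_2$ smooth. For $\rho$ supported nearby, differentiate

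$$
\int\big(\operatorname{grad}_xf_2+\mathbf 1\{f_1<f_2\}\operatorname{grad}_x(f_1-f_2)\big)\rho
$$

using the coarea formula. The moving interface contributes

$$
-\int_{\operatorname{Cut}(x)}\frac{(\operatorname{grad}_x(f_1-f_2))^{\otimes2}}{\|\operatorname{grad}_y(f_1-f_2)\|}\,\rho\,d\mathcal H^{d-1}
=-\int_{\operatorname{Cut}(x)}\|\nu-\nu'\|\,W\rho\,d\mathcal H^{d-1},
$$

where $\mathcal H^{d-1}$ is Hausdorff measure. The interface has unit normal $(\nu-\nu')/\|\nu-\nu'\|$, whose inner product with $\nu$ is $\|\nu-\nu'\|/2$. Hence $J(c)\,du=\frac12\|\nu-\nu'\|\,d\mathcal H^{d-1}$ on each of the two sheets of directions that reach it. Adding the two sheets gives (5). ∎

## B Algorithmic estimates

We write $X_n=\mathcal O(a_n)$ if $(\mathbb E\|X_n\|^p)^{1/p}\le C_pa_n$ for every $p\ge1$, uniformly over $\mathcal P$. We call a sequence of events *negligible* if its probabilities are $O(n^{-p})$ for every $p$, uniformly over $\mathcal P$. Put

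$$
\Delta_n=\operatorname{Log}_{x_\star}x_n,\qquad \tilde\Delta_n=\operatorname{Log}_{x_\star}\tilde x_n,\qquad \delta_n=\|\Delta_n\|,\qquad\tilde\delta_n=\|\tilde\Delta_n\|.
$$

**Proof of Theorem 2.4.** Some net point has $F-F(x_\star)\le\mu r_0^2/4$. Every point farther than $r_0$ from $x_\star$ has $F-F(x_\star)\ge\mu r_0^2/2$. By Hoeffding's inequality, the event $\operatorname{dist}(z_n,x_\star)>r_0$ is negligible.

Outside this event, $\Pi_n$ takes values within $3r_0$ of $x_\star$. It fixes every point within $r_0$ of $x_\star$, and it never increases the distance to $x_\star$.

Let $p\ge1$ be an integer. Apply Taylor's formula to $\operatorname{dist}(\cdot,x_\star)^{2p}$ along one step. Boundedness of $g$ and the bound $A_\rho\succeq\frac\mu2I$ give, for large $n$,

$$
\begin{aligned}
\mathbb E\delta_n^{2p}&\le(1-p\mu\gamma_n)\mathbb E\delta_{n-1}^{2p}+C\gamma_n^2\,\mathbb E(\delta_{n-1}+\gamma_n)^{2p-2}\\
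&\le(1-\mu\gamma_n/2)\,\mathbb E\delta_{n-1}^{2p}+C\gamma_n^{p+1}.
\end{aligned}
$$

The first line absorbs the negligible events, and the second uses Young's inequality. Since $\gamma_{n-1}/\gamma_n=1+o(\gamma_n)$, induction gives $\delta_n=\mathcal O(\gamma_n^{1/2})$.

Outside a negligible event, convexity gives $n\tilde\delta_n\le(n-1)\tilde\delta_{n-1}+\delta_n$. Summing yields $\tilde\delta_n=\mathcal O(\gamma_n^{1/2})$. By Markov's inequality, the event that $\Pi_n$ changes either point in (6) is negligible.

We now linearize as in Polyak and Juditsky (1992) and Tripuraneni et al. (2018). For $x=\operatorname{Exp}_{x_\star}\Delta$ and small $\Delta,v$,

$$
\operatorname{Log}_{x_\star}\operatorname{Exp}_xv=\Delta+(\Gamma_{x_\star}^x)^{-1}v+O(\|\Delta\|^2\|v\|+\|v\|^2).
$$

Also, in these coordinates, the point at fraction $1/n$ along a geodesic of length $l$ differs from the linear interpolant by $O(l^2/n)$. Define the bounded martingale differences

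$$
\zeta_n=(\Gamma_{x_\star}^{x_{n-1}})^{-1}\{\operatorname{grad}F(x_{n-1})-g(x_{n-1},\xi_n)\}.
$$

Proposition 2.3 then gives

$$
\Delta_n=\Delta_{n-1}-\gamma_n(A\Delta_{n-1}-\zeta_n)+\mathcal O(\gamma_n^2),\qquad
n\tilde\Delta_n=(n-1)\tilde\Delta_{n-1}+\Delta_n+\mathcal O(\gamma_n).
$$

Summation by parts gives $\sum_{k\le n}\gamma_k^{-1}(\Delta_{k-1}-\Delta_k)=\mathcal O(n^{\alpha/2})$. Therefore

$$
n\tilde\Delta_n=A^{-1}\sum_{k\le n}\zeta_k+\mathcal O(n^{\alpha/2}+n^{1-\alpha}).
$$

Burkholder's inequality gives $\tilde\delta_n=\mathcal O(n^{-1/2})$. By Proposition 2.3, $\mathbb E_{k-1}\zeta_k^{\otimes2}=S+\mathcal O(\gamma_k^{1/2})$. The martingale central limit theorem gives (2). ∎

**Lemma B.1.** *Let $Y_k$ be an adapted sequence of operators on $T_{\tilde x_{k-1}}\mathcal M$, with $\|Y_k\|\le C\sqrt k$ and $\mathbb E_{k-1}\|Y_k\|\le C$. Let $\tilde Y_n$ be their transported running mean, as in (8). Then*

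$$
\tilde Y_n^\sharp=\frac1n\sum_{k\le n}Y_k^\sharp+\mathcal O(n^{-(1+\alpha)/2}).
$$

*Proof.* Let $O_k=(\Gamma_{x_\star}^{\tilde x_k})^{-1}\Gamma_k\Gamma_{x_\star}^{\tilde x_{k-1}}$. The holonomy of a small geodesic triangle is a smooth function of two of its sides, and it equals $I$ when either side vanishes. Hence, outside a negligible event,

$$
\|O_k-I\|\le C\tilde\delta_{k-1}\operatorname{dist}(\tilde x_{k-1},\tilde x_k)\le C\tilde\delta_{k-1}(\tilde\delta_{k-1}+\delta_k)/k.
$$

Thus $O_k-I=\mathcal O(k^{-3/2-\alpha/2})$. The recursion reads

$$
k\tilde Y_k^\sharp=O_k\{(k-1)\tilde Y_{k-1}^\sharp+Y_k^\sharp\}O_k^{-1}.
$$

The expression in braces has norm at most $\sum_{i\le k}\|Y_i\|$. This sum is $\mathcal O(k)$, by Burkholder's inequality applied to its martingale part. Removing the conjugation therefore costs $\mathcal O(k^{-(1+\alpha)/2})$ at step $k$. Sum over $k$ and divide by $n$. ∎

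## C Proofs of the upper bounds

Put $\bar J(x)=\sup_uJ(x,u,c(x,u))$ and $\delta=\operatorname{dist}(x,x_\star)$. By Lemma A.3 and the Lipschitz continuity of $c$ and the $\lambda_i$,

$$
q(x_\star)\ge2\ \Longrightarrow\ \bar J(x)\le C\delta,\qquad\qquad
q(x_\star)=3\ \Longrightarrow\ \lambda_2(x,u,t)\le C(\tau+\delta). \tag{C.1}
$$

**Lemma C.1.** *Fix $x$, and let $\xi$ have density $\rho\in\mathcal P$. Write $\widehat H=\widehat H_{b,h}(x,\xi)$ and $H_b=H(x,\xi)\mathbf 1\{\tau>b\}$. Then $\|H_b\|\le C/b$, $\|\widehat H\|\le C/h$, and $\mathbb E\|H_b\|+\mathbb E\|\widehat H\|\le C$. Moreover,*

$$
\|\mathbb E\widehat H-A_\rho(x)\|\le C\big(b^{s+1}+h^s\bar J(x)\big),\qquad
\mathbb E\|\widehat H-H_b\|^2\le C\big(1+\bar J(x)/h\big).
$$

*Finally, $\mathbb E\|H_b\|^2\le C\log(1/b)$. If $q(x_\star)=3$, then $\mathbb E\|H_b\|^2\le C(1+\delta\log(1/b))$.*

*Proof.* Denote the three terms of (7) by $H_b$, $T_2$ and $-T_3$. By (A.1), $\|H\|\le C/\tau$ and $\|H\|J\le C$, which gives the pointwise and first-moment bounds on $H_b$. Also $\|H\|^2J\le C\lambda_2/\tau$. Integrating over $\tau>b$, and using (C.1) when $q(x_\star)=3$, gives the two second-moment bounds on $H_b$.

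The term $T_2$ is supported on $b\le\tau\le3b$, where $t\ge\iota/2$. By (A.2), $\|T_2\|\le C/\lambda_1(t)\le C/b$. Hence

$$
\mathbb E\|T_2\|^2\le C\int_b^{3b}\frac{d\tau}\tau\le C.
$$

The term $T_3$ is supported on $h\le\tau\le2h$, and (A.2) gives $\|T_3\|\le C/h$. The factor $J(t)$ cancels against the volume element, so $\mathbb E\|T_3\|\le C\bar J(x)$. Hence $\mathbb E\|T_3\|^2\le C\bar J(x)/h$.

For the bias, write $\rho_u(t)=\rho(\operatorname{Exp}_x(tu))$. Fubini's theorem gives

$$
\mathbb E\widehat H=\int_{\mathbb S_x}\Big\{\int_0^{c-b}G\rho_u\,dt+\int_{c-b}^cG\,(K_b*\rho_u)\,dt-J(c)\,W\,(K_h*\rho_u)(c)\Big\}du.
$$

The moment conditions on $K$ give $|K_b*\rho_u-\rho_u|\le Cb^s$, and likewise for $h$. Since $G$ and $W$ are bounded, comparison with (5) proves the bias bound. ∎

**Lemma C.2.** *Let $\rho_0$ be interior, with $q(x_\star)=2$. Then $\Omega$ is finite and nonzero. If $b\to0$, $\|\rho-\rho_0\|_\infty\to0$ and $\delta\le b\log(1/b)$, then*

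$$
\frac{\mathbb E_\rho[H_b^\sharp\otimes H_b^\sharp]}{\log(1/b)}\longrightarrow\Omega.
$$

*Proof.* At $x_\star$ we have $\lambda_1\asymp\tau$, and $R(u)=\lim_{\tau\to0}\tau H$ for $u\in U$. By (A.1), $R$ is bounded and nowhere zero on the nonempty open set $U$. This proves the first assertion.

Use a radially parallel frame around $x_\star$. The expectation equals $\int\!\int_b^c(G\otimes G)J^{-1}\rho\,d\tau\,du$. The range $\tau>1$ contributes $O(1)$. On the remaining range, substitute $\tau=b^\vartheta$. After division by $\log(1/b)$, we obtain

$$
\int_{\mathbb S^{d-1}}\int_0^1\frac{\tau\,G\otimes G}{J}\,\rho\,\mathbf 1\{\tau<c\}\,d\vartheta\,du+o(1).
$$

The integrand has norm at most $C\tau\|H\|\|G\|\le C\|G\|\le C$.

Fix $\vartheta\in(0,1)$. Then $\tau\to0$ and $\delta/\tau\to0$. For $u\in U$, we have $J=m(u)\tau+O(\tau^2+\delta)$, so the integrand tends to that of (9). For $u\notin U$, we have $\|G\|\le C\lambda_2\to0$. Bounded convergence completes the proof. ∎

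**Proof of Theorem 3.1.** Write $q=q(x_\star)$ and $X_k=\widehat H_k^\sharp-\mathbb E_{k-1}\widehat H_k^\sharp$. By Proposition 2.3 and Lemma C.1,

$$
\|\mathbb E_{k-1}\widehat H_k^\sharp-A\|\le C\big(\tilde\delta_{k-1}+k^{-1/2}+h_k^s\bar J(\tilde x_{k-1})\big).
$$

By Theorem 2.4 and (C.1), the right side is $\mathcal O(h_k^s)$ if $q=1$, and $\mathcal O(k^{-1/2})$ if $q\ge2$. Since $1/h_k\le Ck^{1/3}$, Lemma B.1 applies and gives

$$
\tilde A_n^\sharp-A=\frac1n\sum_{k\le n}X_k+\mathcal O\big(n^{-1/2}+h_n^s\mathbf 1\{q=1\}\big). \tag{C.2}
$$

We have $\mathbb E\tilde\delta_{k-1}/h_k\le C$. Lemma C.1 and (C.1) therefore bound $\mathbb E\|X_k\|^2$ by $C/h_k$, $C\log(1/b_k)$ and $C$ for $q=1,2,3$, respectively. Martingale differences are orthogonal in the trace inner product. Hence

$$
\mathbb E\|\tilde A_n^\sharp-A\|^2\le Cr_n(q)^2. \tag{C.3}
$$

The same argument, applied to the bounded operators $\hat g_k^{\otimes2}$, gives $\tilde S_n^\sharp-S=\mathcal O(n^{-1/2})$.

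The map $[\,\cdot\,]$ is the projection onto a closed convex set in the trace inner product, and it commutes with transport. Thus $(A',S')\mapsto[A']^{-1}S'[A']^{-1}$ is Lipschitz for bounded $S'$. Since $[A]=A$, the theorem follows. ∎

**Proof of the upper bound in Theorem 3.3.** Take any sequence $\rho_n\in\mathcal P_n(\rho_0)$, and work under $\rho_n$. Put

$$
Q_k=\mathbb E_{k-1}[X_k\otimes X_k]/\log(1/b_k).
$$

By Lemma C.1 and (C.1), $\|Q_k\|\le C(1+\tilde\delta_{k-1}/h_k)=\mathcal O(1)$. By the same bounds and the Cauchy–Schwarz inequality, replacing $X_k$ by $H_{b_k}^\sharp$ changes $Q_k$ by $\mathcal O((\log(1/b_k))^{-1/2})$. Lemma C.2 and Theorem 2.4 now give $Q_k\to\Omega$ in probability as $k,n\to\infty$. The convergence also holds in $L^1$, since $Q_k=\mathcal O(1)$.

We have $\sum_{k\le n}\log(1/b_k)\sim n\log n/(2s+2)$ and $\max_{k\le n}\|X_k\|=o(\sqrt{n\log n})$. The martingale central limit theorem for triangular arrays and (C.2) give

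$$
\sqrt{n/\log n}\,\big(\tilde A_n^\sharp-A_{\rho_n}(x_\star)\big)\xrightarrow{\rm d}Z/\sqrt{2s+2}.
$$

The error in $\tilde S_n$ is of smaller order. Also, the pair $(A,S)$ of $\rho_n$ converges to that of $\rho_0$. By the delta method,

$$
\sqrt{n/\log n}\,\big(\tilde\Sigma_n^\sharp-\Sigma(\rho_n)\big)\xrightarrow{\rm d}-\mathcal LZ/\sqrt{2s+2}.
$$

The bound (C.3) gives uniform integrability, so the expected norms converge. Since $\rho_n$ was arbitrary, this proves the second limit in the theorem. ∎

**Proof of Proposition 3.4.** Put $b_k'=b_0k^{-1/2}$. Since $G$ is bounded, $\mathbb E\|H-H_{b_k'}\|\le Ck^{-1/2}$. The recursion (8) is linear and its transports are isometries. Replacing $H$ by $H_{b_k'}$ therefore changes the estimator by $O(n^{-1/2})$ in $L^1$.

Let $B$ be the second integral in (5) at $x_\star$. The map $x\mapsto\int H(x,\cdot)\rho_0$ is Lipschitz, because $G$ is smooth and $c$ and $\rho_0$ are Lipschitz. Hence the conditional mean of $H_{b_k'}^\sharp$ is $A+B+\mathcal O(k^{-1/2})$.

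Since $\|H_{b_k'}\|\le C\sqrt k$, Lemma B.1 applies, and the increments up to time $n$ are $o(\sqrt{n\log n})$. Also $\tilde\delta_{k-1}\le b_k'\log(1/b_k')$ with probability tending to one, so Lemma C.2 applies. The two preceding proofs thus hold with $A+B$ in place of $A$, and with $\log(1/b_k')\sim\frac12\log k$. When $q\ge2$ we have $B=0$, and parts 2 and 3 follow.

When $q=1$, cleave points exist by the structure theorem. Thus $B\succeq0$ and $B\ne0$. The estimator converges to $(A+B)^{-1}S(A+B)^{-1}$. This differs from $\Sigma$, because the equation $X\Sigma X=S$ has only one positive definite solution. ∎

## D Proofs of the lower bounds

### D.1 Perturbations that fix the minimizer

Fix an interior $\rho_0$. Constants may now depend on $\rho_0$, and all operators are evaluated at its minimizer $x_\star$.

Let $g_0=1$, and let $g_1,\dots,g_d$ be the coordinates of $g(x_\star,\cdot)$. These functions are linearly independent on every small ball centered at $x_\star$. Choose smooth $\chi_0,\dots,\chi_d$, compactly supported in such a ball, with $\int\chi_ig_k=\mathbf 1\{i=k\}$. Define

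$$
\psi^\circ=\psi-\sum_{i=0}^d\chi_i\int\psi g_i.
$$

Then $\int\psi^\circ=0$, $\operatorname{grad}F_{\psi^\circ}(x_\star)=0$ and $\|\psi^\circ-\psi\|_{\mathcal C^s}\le C\|\psi\|_{L^1}$. Proposition 2.3 gives

$$
|F_{\psi^\circ}(x)-F_{\psi^\circ}(x_\star)|\le C\|\psi\|_\infty\operatorname{dist}(x,x_\star)^2\qquad\text{for all }x. \tag{D.1}
$$

Consequently, there is $\epsilon_0>0$ such that $\rho_0+\psi^\circ\in\mathcal P_n(\rho_0)$ for large $n$ whenever

$$
\|\psi\|_{\mathcal C^s}\le\epsilon_0\qquad\text{and}\qquad\|\psi\|_\infty=o(n^{-1/4}). \tag{D.2}
$$

This construction also shows that every point $x$ is the minimizer for some interior density. Take a smooth density $\rho_1$, positive on $B(x,r)$ and zero outside it, under which $\operatorname{Log}_x\xi$ is symmetric. Then $x$ is stationary for $F_{\rho_1}$. As $r\to0$, $F_{\rho_1}$ tends to $f(\cdot,x)$ uniformly on $\mathcal M$ and in $C^2$ near $x$. Quadratic growth therefore holds for small $r$. Choose the $\chi_i$ inside $B(x,r)$. For small $\epsilon$, the density $\rho_1+\epsilon1^\circ$ is positive, and it retains quadratic growth by (D.1).

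Returning to $\rho_0$, Taylor expansion of the sandwich formula gives

$$
\Sigma(\rho_0+\psi^\circ)-\Sigma(\rho_0)=-\mathcal LA_{\psi^\circ}+A^{-1}S_{\psi^\circ}A^{-1}+O(\|A_{\psi^\circ}\|^2+\|S_{\psi^\circ}\|^2), \tag{D.3}
$$

where $A_{\psi^\circ}=A_\psi+O(\|\psi\|_{L^1})$ and $S_{\psi^\circ}=O(\|\psi\|_{L^1})$.

The map $\mathcal L$ is invertible. Indeed, $A(\mathcal LX)A=PX+XP^\top$ with $P=SA^{-1}$, and $P$ has positive eigenvalues.

On $\mathcal P_n(\rho_0)$, the minimizer is fixed, so $\widehat\Sigma^\sharp$ is a statistic with values in a fixed vector space. Suppose that (D.2) holds and $\|\psi\|_{L^2}^2\le C/n$. Then the Kullback–Leibler divergence between the $n$-fold products of $\rho_0+\psi^\circ$ and $\rho_0$ is bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives

$$
\mathfrak R_n(\rho_0)\ge\|\Sigma(\rho_0+\psi^\circ)-\Sigma(\rho_0)\|/C. \tag{D.4}
$$

### D.2 Proof of Theorem 3.2 for $q=1$ and $q=3$

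The upper bounds follow from Theorem 3.1.

*Case $q=1$.* By the structure theorem, there is a cleave point. Choose coordinates $(y',y_d)$ centered there in which the cut locus is $\{y_d=0\}$. The operator $H(x_\star,\cdot)$ is bounded nearby.

Let $\beta_1,\beta_2$ be nonnegative smooth bumps with small supports, equal to one at the origin. With $h=n^{-1/(2s+1)}$, put

$$
\psi=\epsilon h^s\beta_1(y')\beta_2(y_d/h).
$$

For a small fixed $\epsilon$, (D.2) holds. Also $\|\psi\|_{L^2}^2\le Ch^{2s+1}=C/n$ and $\|\psi\|_{L^1}\le Ch^{s+1}$. By (5),

$$
A_\psi=-\epsilon h^sB_0+O(h^{s+1}),
$$

where $B_0\succeq0$ is nonzero and does not depend on $h$. Now (D.3) and (D.4) give $\mathfrak R_n(\rho_0)\ge h^s/C$.

*Case $q=3$.* Define $\mathcal I(y)=A^{-1}g(x_\star,y)^{\otimes2}A^{-1}-\mathcal LH(x_\star,y)$. This function is continuous off the cut locus. It is unbounded, by (A.1) and the invertibility of $\mathcal L$, since $\lambda_1\to0$ at each cut vector.

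The $g_i$ are bounded, so $\mathcal I-\sum_ig_i\int\chi_i\mathcal I$ is not identically zero. Hence some smooth $\psi_1$, supported off the cut locus, has $\int\psi_1^\circ\mathcal I\ne0$. Take $\psi=n^{-1/2}\psi_1$. The right side of (D.3) is then $n^{-1/2}\int\psi_1^\circ\mathcal I+O(1/n)$, and (D.4) completes the proof. ∎

### D.3 Proof of the lower bound in Theorem 3.3

This also proves Theorem 3.2 for $q=2$.

*Step 1: the perturbation.* Fix a smooth function $a:U\to[0,1]$ with compact support. Fix a smooth $\eta$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$. With $b=n^{-1/(2s+2)}$, define

$$
\Psi_b(y)=a(u)\,R(u)\,\tau^{-1}\,\eta(\tau/b)\,\{1-\eta(4\tau/\iota)\}.
$$

Extended by zero, this is a smooth operator-valued function on $\mathcal M$, supported off the cut locus. We claim that

$$
\|\Psi_b\|_{\mathcal C^s}\le Cb^{-s-1}=C\sqrt n. \tag{D.5}
$$

Consider $E(u,\tau)=\operatorname{Exp}_{x_\star}((c-\tau)u)$ on $U\times[0,\iota/2]$. By Lemma A.3, this map is smooth, and $J/\tau$ is smooth and positive. By Cramer's rule, a smooth vector field $Y$ on $\mathcal M$ pulls back to $\tau^{-1}X$, where $X$ is smooth up to $\tau=0$.

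Since $DE\,X=\tau Y$, the vector $X$ lies in $\ker DE$ at $\tau=0$. By Lemma A.3, it is tangent to $\{\tau=0\}$. Hence $(X\tau)/\tau$ is smooth.

It follows by induction that any $k$th derivative of $\Psi_b$ along smooth vector fields is a finite sum of terms

$$
\tau^{-k-1}\,\beta(u,\tau)\,(\tau\partial_\tau)^i[\eta(\tau/b)],
$$

where each $\beta$ is smooth, compactly supported and independent of $b$. Each term is bounded by $Cb^{-k-1}$. Interpolation gives (D.5).

*Step 2: the local experiment.* Let $\Omega_a$ be the integral in (9) with the extra factor $a(u)$, and define $\Omega_{a^2}$ similarly. Take $a$ close enough to $\mathbf 1_U$ in $L^1$ that $\Omega_{a^2}$ is invertible on $\mathcal V=\operatorname{range}\Omega$.

On the support of $\Psi_b$, we have $J=m\tau+O(\tau^2)$ and $G=mR+O(\tau)$. Therefore $\|\Psi_b\|_{L^1}\le C$, and

$$
\int\Psi_b\otimes\Psi_b\,\rho_0=\frac{\log n}{2s+2}\,\Omega_{a^2}+O(1),\qquad
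\int H\otimes\Psi_b\,\rho_0=\frac{\log n}{2s+2}\,\Omega_a+O(1). \tag{D.6}
$$

For $\theta\in\mathcal V$, put

$$
\psi_{n,\theta}=(n\log n)^{-1/2}\rho_0\langle\theta,\Psi_b\rangle,\qquad \rho_{n,\theta}=\rho_0+\psi_{n,\theta}^\circ.
$$

By (D.5), $\|\psi_{n,\theta}\|_{\mathcal C^s}=O((\log n)^{-1/2})$. Also $\|\psi_{n,\theta}\|_\infty=O(b^{-1}(n\log n)^{-1/2})=o(n^{-1/4})$, since $s\ge1$. Thus $\rho_{n,\theta}\in\mathcal P_n(\rho_0)$ for each fixed $\theta$ and all large $n$.

We have $\rho_{n,\theta}/\rho_0=1+(n\log n)^{-1/2}\langle\theta,T_n\rangle$, where $T_n=(\rho_0\Psi_b)^\circ/\rho_0=\Psi_b+O(1)$. Under $\rho_0$, $T_n$ has mean zero and is bounded by $Cn^{1/4}$. Expanding the logarithm and using (D.6) gives

$$
\sum_{k\le n}\log\frac{\rho_{n,\theta}}{\rho_0}(\xi_k)=\langle\theta,\Xi_n\rangle-\tfrac12\langle\theta,I_a\theta\rangle+o_P(1),\qquad I_a=\frac{\Omega_{a^2}}{2s+2}.
$$

Here $\Xi_n=(n\log n)^{-1/2}\sum_kT_n(\xi_k)$ converges to $\mathcal N(0,I_a)$ by Lindeberg's theorem. By (5), (D.3) and (D.6),

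$$
\sqrt{n/\log n}\,\{\Sigma(\rho_{n,\theta})-\Sigma(\rho_0)\}\longrightarrow D_a\theta,\qquad D_a=-\frac{\mathcal L\Omega_a}{2s+2}.
$$

*Step 3: the minimax bound.* We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under the two preceding expansions, it states that for any estimators, the supremum over finite sets of $\theta$ of the lower limit of the maximal normalized risk is at least $\mathbb E\|D_aZ'\|$, where $Z'\sim\mathcal N(0,I_a^{-1})$ on $\mathcal V$. Hence

$$
\liminf_{n\to\infty}\sqrt{\frac n{\log n}}\,\mathfrak R_n(\rho_0)\ge\frac{\mathbb E\|\mathcal LZ_a\|}{\sqrt{2s+2}},\qquad
Z_a\sim\mathcal N(0,\Omega_a\Omega_{a^2}^{-1}\Omega_a).
$$

Let $a$ increase to $\mathbf 1_U$. The covariance of $Z_a$ tends to $\Omega$, which proves the lower bound. Finally, $\mathbb E\|\mathcal LZ\|>0$ because $\Omega\ne0$ and $\mathcal L$ is invertible. ∎

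## E Proofs of Corollary 3.5 and Proposition 4.1

**Proof of Corollary 3.5.** We first show that $\pi_i(\mathcal M)=0$ for $1\le i<q(x)$. Embed $\mathcal M$ in $\mathbb R^N$, and let $\operatorname{pr}$ be the projection from a tubular neighborhood. For a smooth $\sigma:\mathbb S^i\to\mathcal M$, the map $(z,v)\mapsto\operatorname{pr}(\sigma(z)+v)$ is a submersion for small $v\in\mathbb R^N$.

The preimage of $\operatorname{Cut}(x)$ under this map has Hausdorff dimension at most $i+N-q(x)<N$. Its projection to $\mathbb R^N$ therefore omits some small $v$. So $\sigma$ is homotopic to a map into $\mathcal M\setminus\operatorname{Cut}(x)$, which is contractible. Parts 1 and 2 now follow from Theorem 3.2.

Let $\mathcal M$ be a simply connected compact symmetric space. The cut point along each geodesic is its first conjugate point (Crittenden, 1962). Thus $q\ge2$ by Lemma A.3. If $\pi_2(\mathcal M)\ne0$, the first part of the proof gives $q=2$.

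Conversely, suppose that $q=2$. Geodesics with $u\in U$, extended slightly beyond their cut points, have index one. Their endpoints fill an open set. For generic endpoints in a compact symmetric space, the number of geodesics of index $k$ equals the $k$th mod-2 Betti number of the path space (Bott and Samelson, 1958). The loop space therefore has nonzero first homology. Its fundamental group is $\pi_2(\mathcal M)$, so $\pi_2(\mathcal M)\ne0$. Theorem 3.2 completes the proof. ∎

**Proof of Proposition 4.1.** By Theorems 2.4 and 3.1, $\sqrt n\,\tilde\Delta_n$ converges in distribution to $\mathcal N(0,\Sigma)$, and $\tilde\Sigma_n^\sharp\to\Sigma\succ0$ in probability.

With probability tending to one, $\tilde\Sigma_n$ is invertible, the tangent ellipsoid lies within the injectivity radius, and $\operatorname{Log}_{\tilde x_n}x_\star=-\Gamma_{x_\star}^{\tilde x_n}\tilde\Delta_n$. On this event, coverage is equivalent to

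$$
n\langle\tilde\Delta_n,(\tilde\Sigma_n^\sharp)^{-1}\tilde\Delta_n\rangle\le\chi^2_{d,1-\varepsilon}.
$$

Slutsky's theorem gives the first claim. The second follows in the same way, after the delta method is applied to $\ell\circ\operatorname{Exp}_{x_\star}$. ∎
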